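# Top-k Consistency of Convex Ranking Losses When Order Preserving Pairs Are Missing

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how far the assumption behind the top-k consistency of listwise ranking methods can be weakened. Xia, Liu and Li showed that one score per object suffices to rank $n$ objects if the distribution is order preserving on $n-1$ suitably arranged pairs. We consider every assumption that requires order preservation along some graph from a given family of acyclic graphs, closed under renaming of the objects. For each one we determine, up to an additive $n-1$, the smallest dimension of a convex surrogate loss whose minimizers can be decoded to a top-k Bayes ranker. Under the original assumption this dimension is exactly $n-1$. If a single, unspecified pair may fail, it becomes the $n$-th Catalan number plus $O(n)$ for full rankings, and $(1+o(1))n^k/k$ for fixed $k\ge2$. Analytic convex losses with nondegenerate minima then need dimension $n!/(n-k)!-1$, the same as with no assumption at all. Our main lower bound rests on a volume argument for the level sets of convex losses.

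## 1 Introduction

Listwise ranking methods learn a score for each of $n$ objects by minimizing a surrogate loss, and then sort the scores. Xia, Liu and Li [15] studied when this procedure finds the most probable ordering of the top $k$ positions. Their main theorem (Theorem 8 in [15]) states that it does if the loss is *order sensitive* and the distribution is *order preserving* on $n-1$ pairs of objects that form a certain kind of tree.

Some assumption is needed. The top-k true loss is a 0-1 loss on $N=n!/(n-k)!$ classes, so a convex surrogate that handles all distributions needs dimension $N-1$ [12]. Between $n-1$ pairs and no pairs there is a wide gap. One might hope that giving up a few pairs would cost only a few more outputs, provided the loss is designed well.

We show that this is not so, and we compute the cost. To any assumption that requires order preservation along one of a renaming-invariant family of acyclic graphs, we attach a number $A$. It counts the top-k lists that can still be optimal once the order of the expected Borda scores is known. We prove that the smallest dimension $d$ of a consistent convex surrogate satisfies
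$$\max\{A,n\}-1\ \le\ d\ \le\ A+n-2 .$$
As in [15], consistency means that the minimizers of the conditional risk yield a Bayes ranker. Any decoder may replace sorting.

It follows that for $k\ge2$ and $n\ge4$, no convex loss with $n$ outputs remains consistent when one unspecified pair of the $n-1$ may fail. For full rankings with $r$ failing pairs, $A$ is the number of permutations with no decreasing subsequence of length $r+2$. The losses in our upper bound are smooth and strongly convex. We also show that analytic convex losses with nondegenerate minima need dimension $N-1$ even if only one of all $\binom n2$ pairs may fail.

Inconsistency of convex score-based losses has been proved for other ranking criteria [3, 6]. The dimension of convex surrogates was studied systematically in [12], and recent work obtains exponential bounds for further losses over the whole simplex [16]. Low-noise assumptions are known to reduce the dimension for the 0-1 loss [1, 10]. The closest lower bound techniques are those of [8, 12], which use the fact that each level set of a convex loss contains a flat of small codimension. We start from the same fact, but we also control how neighboring flats fit together. To our knowledge, the dimension under partial order preservation has not been studied before.

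Section 2 recalls the top-k framework, and Section 3 defines the assumptions and the number $A$. Section 4 contains the analysis. Section 5 evaluates the bounds on an example, and Section 6 concludes.

## 2 Top-k ranking framework

We recall the framework of [15], allowing surrogates of any dimension.

The objects are $1,\dots,n$, and $1\le k\le n-1$. The case $k=n-1$ is that of full rankings. A *prefix* is a list $y=(y(1),\dots,y(k))$ of distinct objects, and corresponds to a top-k subgroup in [15]. Let $Y_k$ be the set of the $N$ prefixes. Given an input $\mathbf x$, the ground truth induces a distribution $\mathbf p$ on $Y_k$. A prediction is Bayes optimal for the top-k true loss exactly when its prefix is a *mode* of $\mathbf p$, that is, a maximizer of $p_y$.

A prefix $y$ *puts $i$ before $j$* if $i$ occurs in $y$ and $j$ occurs later or not at all. Let $\sigma_{ij}y$ be the prefix obtained by exchanging the names $i$ and $j$. Definition 3 of [15] then reads as follows: $\mathbf p$ is *order preserving* on $(i,j)$ if
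$$p_y>p_{\sigma_{ij}y}\quad\text{whenever } y \text{ puts } i \text{ before } j. \tag{1}$$

A *convex surrogate of dimension $d$* is a function $\phi:\Omega\times Y_k\to[0,\infty)$, where $\Omega\subset\mathbb R^d$ is convex and each $\phi(\cdot,y)$ is convex. A *decoder* is any map $\Omega\to Y_k$. We write
$$Q(\mathbf p,\mathbf g)=\sum_y p_y\,\phi(\mathbf g,y),\qquad Q^*(\mathbf p)=\inf_{\mathbf g\in\Omega}Q(\mathbf p,\mathbf g).$$

**Definition 1.** *A surrogate is consistent on a set $\mathcal P$ of distributions if there is a decoder such that, for every $\mathbf p\in\mathcal P$, the function $Q(\mathbf p,\cdot)$ has a minimizer and all its minimizers are decoded to modes of $\mathbf p$.*

This notion is also called indirect elicitation [8]. A related notion is *calibration* at $\mathbf p$: every sequence with $Q(\mathbf p,\mathbf g^\nu)\to Q^*(\mathbf p)$ is eventually decoded to modes. The two can differ [9]. Our main lower bound holds for both, and we return to near-minimizers in Section 4.2.

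Our lower bounds also cover losses that depend on the whole ground truth permutation. Indeed, on distributions that are uniform within each top-k subgroup, such a loss can be replaced by its average over the subgroup.

## 3 Order preservation hypotheses

### 3.1 Hypotheses as families of graphs

We say that $\mathbf p$ is order preserving *along* a directed graph $G$ on the objects if (1) holds for every arc $(i,j)$ of $G$.

**Definition 2.** *A hypothesis is a nonempty family $\mathcal G$ of acyclic directed graphs on $\{1,\dots,n\}$ that is closed under renaming of the objects. Let $\mathcal P(\mathcal G)$ be the set of distributions that are order preserving along at least one $G\in\mathcal G$. Let $d(\mathcal G)$ be the smallest dimension of a convex surrogate consistent on $\mathcal P(\mathcal G)$.*

The $n-1$ pairs in Theorem 8 of [15] form a path $j_1\to\dots\to j_k$, followed by a tree that is directed away from $j_k$ and spans the remaining objects. We will follow two hypotheses.

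- $\mathcal S_r$ consists of these graphs with at most $r$ arcs deleted. Thus $\mathcal S_0$ is the hypothesis of [15].
- $\mathcal T_r$ consists of the transitive tournaments (all $\binom n2$ arcs of a linear order) with at most $r$ arcs deleted.

Every directed Hamiltonian path belongs to $\mathcal S_0$, so $\mathcal P(\mathcal T_r)\subset\mathcal P(\mathcal S_r)$.

### 3.2 Candidates

A prefix $y$ is *initial* for $G$ if there is no arc $(i,j)$ such that $y$ puts $j$ before $i$. A graph is *increasing* if $i<j$ for all its arcs $(i,j)$. Every hypothesis contains an increasing graph.

**Definition 3.** *A candidate of $\mathcal G$ is a prefix that is initial for some increasing $G\in\mathcal G$. The set of candidates is denoted by $\mathcal A$, and its size by $A=A(\mathcal G)$.*

The prefix $\iota=(1,\dots,k)$ is always a candidate. As an example, take three objects and $k=2$. The only increasing graph in $\mathcal S_0$ is $1\to2\to3$, so $A=1$. The family $\mathcal S_1$ contains all graphs with one arc, and every prefix except $(3,2)$ is a candidate, so $A=5$.

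The *Borda vector* $\mathbf a_y\in\mathbb R^n$ gives $k+1-t$ points to $y(t)$ and no points to objects outside $y$. We subtract a constant so that it lies in $E=\{\mathbf u\in\mathbb R^n:\sum_i u_i=0\}$. Note that $y$ puts $i$ before $j$ exactly when $a_y(i)>a_y(j)$. For every $\boldsymbol\theta\in\mathbb R^n$,
$$\langle\boldsymbol\theta,\mathbf a_{\sigma_{ij}y}-\mathbf a_y\rangle=(\theta_j-\theta_i)\,(a_y(i)-a_y(j)). \tag{2}$$
The expected Borda scores are $\mathbf b(\mathbf p)=\sum_y p_y\mathbf a_y$.

**Proposition 4.** *If $\mathbf p$ is order preserving along $G$, then every mode of $\mathbf p$ is initial for $G$, and $b_i(\mathbf p)>b_j(\mathbf p)$ for every arc $(i,j)$.*

*Proof.* Let $(i,j)$ be an arc. If $y$ puts $j$ before $i$, then $p_{\sigma_{ij}y}>p_y$, so $y$ is not a mode. Moreover,
$$b_i-b_j=\sum_{y\text{ puts }i\text{ before }j}(p_y-p_{\sigma_{ij}y})(a_y(i)-a_y(j))>0.\qquad\square$$

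## 4 Theoretical analysis

We first prove the lower bound, and then construct a loss that nearly attains it. Next we evaluate the result for different $k$ and $r$. Finally we treat analytic losses.

### 4.1 A lower bound on the dimension

We will build a family of distributions with one parameter for each candidate other than $\iota$. The mode is $\iota$ if all parameters are positive, and is the corresponding candidate if exactly one is negative. The hypothesis need not hold when two parameters are negative or close to zero. We must therefore show that the level sets of a convex loss cannot all escape through such points.

For $m\ge1$, let $\eta=m^{-2}18^{-m}$ and define the boxes
$$B_0=[\eta,5]^m,\qquad B_i=\{\boldsymbol\delta\in\mathbb R^m:\ \delta_i\in[-1,-\eta],\ \delta_j\in[\eta,5]\text{ for }j\ne i\}\quad(1\le i\le m).$$
An affine map $\boldsymbol\delta\mapsto\mathbf p(\boldsymbol\delta)$ is *admissible* if $\sum_y p_y(\boldsymbol\delta)=1$ and $\frac1{2N}\le p_y(\boldsymbol\delta)\le\frac3{2N}$ on $[-5,5]^m$.

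The next proof bounds the Jacobian of a flow along level sets. Estimates of this kind are used in optimal transport, for instance for the faces of a convex function in [4].

**Proposition 5.** *Let $\mathbf p(\cdot)$ be admissible, let $d<m$, and let $f_y:\mathbb R^d\to\mathbb R$ be $C^\infty$ and strongly convex. Let $\mathbf u(\boldsymbol\delta)$ be the minimizer of $\sum_y p_y(\boldsymbol\delta)f_y$. Then there are $i\ge1$, $\boldsymbol\delta\in B_0$ and $\boldsymbol\delta'\in B_i$ with $\mathbf u(\boldsymbol\delta)=\mathbf u(\boldsymbol\delta')$.*

*Proof.* 1) We construct the flow. Write
$$\sum_y p_y(\boldsymbol\delta)\nabla f_y(\mathbf u)=\mathbf m_0(\mathbf u)+M(\mathbf u)\boldsymbol\delta,$$
where $M(\mathbf u)$ is a $d\times m$ matrix. This expression vanishes exactly at $\mathbf u=\mathbf u(\boldsymbol\delta)$. By the implicit function theorem, $\mathbf u(\cdot)$ is smooth near $[-5,5]^m$, and
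$$D\mathbf u(\boldsymbol\delta)=-H(\boldsymbol\delta)^{-1}M(\mathbf u(\boldsymbol\delta)),\qquad H(\boldsymbol\delta)=\sum_y p_y(\boldsymbol\delta)\nabla^2f_y(\mathbf u(\boldsymbol\delta)). \tag{3}$$

Since $d<m$, we can choose $V(\mathbf u)\in\ker M(\mathbf u)$ with $\|V(\mathbf u)\|_\infty=1$ and with some coordinate equal to $-1$. We make the choice as follows. Partition $\mathbb R^d$ according to the rank of $M(\mathbf u)$ and the first nonzero minor of that size. On each part, Cramer's rule gives a nonzero kernel vector. Subdivide according to its first coordinate of largest modulus, and divide the vector by minus that coordinate. This yields finitely many Borel parts, on each of which $V$ is the restriction of a smooth function defined on an open set.

For $\boldsymbol\delta\in I=[1,2]^m$ and $0\le t\le3$, let
$$\Phi_t(\boldsymbol\delta)=\boldsymbol\delta+tV(\mathbf u(\boldsymbol\delta))\in[-2,5]^m .$$
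As $MV=0$, we have $\mathbf u\circ\Phi_t=\mathbf u$. In particular $\Phi_t$ is injective, since two points with the same image have the same $\mathbf u$ and hence the same displacement.

2) We show that the flow cannot compress volume much. On the preimage in $I$ of each part, $\Phi_t$ agrees with a smooth map. Its derivative is $J=\mathrm{Id}+t\,DV\,D\mathbf u$, which by (3) is the identity on $\ker M$.

Two smooth maps that agree on a measurable set have equal derivatives almost everywhere on that set. Differentiating $\mathbf u\circ\Phi_t=\mathbf u$ and using (3), we therefore obtain, almost everywhere,
$$MJ=H'H^{-1}M,\qquad\text{where } H=H(\boldsymbol\delta),\ H'=H(\Phi_t(\boldsymbol\delta)).$$
So the map induced by $J$ on $\mathbb R^m/\ker M$ is conjugate to the restriction of $H'H^{-1}$ to the range of $M$.

The matrices $H$ and $H'$ are combinations of the same positive definite matrices, with weights that differ by a factor of at most 3. Hence $H'\succeq H/3$, and all eigenvalues of $H'H^{-1}$ are real and at least $1/3$. Thus $\det J\ge3^{-m}$. By injectivity and the area formula, every Borel set $S$ satisfies
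$$\operatorname{vol}\{\boldsymbol\delta\in I:\Phi_t(\boldsymbol\delta)\in S\}\le3^m\operatorname{vol}(S). \tag{4}$$

3) Suppose the proposition is false. Since $I\subset B_0$, no point $\Phi_t(\boldsymbol\delta)$ lies in any $B_i$ with $i\ge1$. Let $S$ be the set of points of $[-1,5]^m$ with at least two coordinates in $[-3\eta,\eta]$. Then $\operatorname{vol}(S)\le8m^2\,6^{m-2}\eta^2$.

Fix $\boldsymbol\delta\in I$. Let $\tau$ be the first time at which some coordinate of $\Phi_t(\boldsymbol\delta)$, say the $i$-th, is zero. Then $1\le\tau\le2$ and $V_i=-\delta_i/\tau\in[-1,-\frac12]$. For $t\in[\tau+2\eta,\tau+3\eta]$, the $i$-th coordinate lies in $[-3\eta,-\eta]$ and all coordinates lie in $[-3\eta,5]$. The point is not in $B_i$, so a second coordinate is below $\eta$, and the point is in $S$.

Every trajectory thus spends time at least $\eta$ in $S$. By Fubini's theorem and (4),
$$\eta\le3\cdot3^m\operatorname{vol}(S)\le\tfrac23\,m^2\,18^m\eta^2=\tfrac23\eta,$$
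which is a contradiction. $\square$

We next remove the smoothness assumption.

**Proposition 6.** *Let $\mathbf p(\cdot)$ be admissible, and let $\phi$ be any convex surrogate of dimension $d<m$. Then there are $i\ge1$, $\boldsymbol\delta\in B_0$ and $\boldsymbol\delta'\in B_i$ such that $Q(\mathbf p(\boldsymbol\delta),\cdot)$ and $Q(\mathbf p(\boldsymbol\delta'),\cdot)$ have a common minimizing sequence.*

*Proof.* Fix $\gamma>0$ and let $\mathcal K=\mathbf p([-5,5]^m)$. The function $Q^*$ is concave, and hence continuous at positive vectors. The infimum of a convex function over $\Omega$ equals its infimum over the relative interior. By compactness of $\mathcal K$, there is a polytope $C$ in the relative interior of $\Omega$ with $\min_CQ(\mathbf p,\cdot)\le Q^*(\mathbf p)+\gamma$ for all $\mathbf p\in\mathcal K$.

The functions $\phi(\cdot,y)$ are $L$-Lipschitz on $C$ for some $L$. The formula
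$$\tilde f_y(\mathbf u)=\min_{\mathbf g\in C}\{\phi(\mathbf g,y)+L|\mathbf u-\mathbf g|\}$$
extends their restrictions to convex Lipschitz functions on $\mathbb R^d$. Let $\pi$ be the projection onto $C$. Since $|\pi(\mathbf u)-\mathbf g|\le|\mathbf u-\mathbf g|$ for $\mathbf g\in C$, we have $\tilde f_y(\mathbf u)\ge\phi(\pi(\mathbf u),y)$.

Convolve $\tilde f_y$ with a narrow symmetric mollifier and add a small multiple of $|\mathbf u|^2$. This gives smooth, strongly convex functions with $f_y\ge\tilde f_y$ everywhere and $f_y\le\tilde f_y+\gamma$ on $C$. If $\mathbf p\in\mathcal K$ and $\mathbf u$ minimizes $\sum_y p_yf_y$, then
$$Q(\mathbf p,\pi(\mathbf u))\le\sum_y p_yf_y(\mathbf u)\le Q^*(\mathbf p)+2\gamma .$$

Proposition 5 now gives points $\boldsymbol\delta_\gamma\in B_0$ and $\boldsymbol\delta'_\gamma\in B_i$, and one $\mathbf g_\gamma\in\Omega$ that is $2\gamma$-optimal for both. Let $\gamma\to0$ along a sequence on which $i$ is constant and the two points converge, to $\boldsymbol\delta$ and $\boldsymbol\delta'$. Since $\phi\ge0$ and the probabilities are bounded away from zero,
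$$Q(\mathbf p(\boldsymbol\delta),\mathbf g_\gamma)\le(1+o(1))\,Q(\mathbf p(\boldsymbol\delta_\gamma),\mathbf g_\gamma)\longrightarrow Q^*(\mathbf p(\boldsymbol\delta)).$$
The same holds for $\boldsymbol\delta'$. $\square$

**Theorem 7.** *Let $\mathcal G$ be a hypothesis, and let $\phi$ be a convex surrogate of dimension $d<\max\{A,n\}-1$. Then there are $\mathbf p,\mathbf p'\in\mathcal P(\mathcal G)$ with different unique modes such that $Q(\mathbf p,\cdot)$ and $Q(\mathbf p',\cdot)$ have a common minimizing sequence. Consequently, no decoder makes $\phi$ consistent or calibrated on $\mathcal P(\mathcal G)$.*

*Proof.* Given affine functions $\Delta_y(\boldsymbol\delta)$ with average $\bar\Delta(\boldsymbol\delta)$, the map $p_y=1/N+\epsilon(\bar\Delta-\Delta_y)$ is admissible for small $\epsilon>0$. A smaller $\Delta_y$ means a more probable prefix. We choose the $\Delta_y$ so that all boxes are mapped into $\mathcal P(\mathcal G)$, with a unique mode that differs between $B_0$ and each $B_i$. Proposition 6 then gives the first claim. In both cases below, $K=10/\eta$.

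First, suppose $d<A-1$. Let $m=A-1$, and index the coordinates of $\boldsymbol\delta$ by $\mathcal A\setminus\{\iota\}$. Define the integer
$$h(y)=\sum_i i\,(a_y(i)-a_\iota(i)).$$
By (2), $h(\sigma_{ij}y)>h(y)$ whenever $i<j$ and $y$ puts $i$ before $j$. Every $y\ne\iota$ puts some larger object before a smaller one, so $\iota$ is the unique minimizer of $h$. Set
$$\Delta_\iota=0,\qquad\Delta_y=K^{h(y)}\delta_y\ \ (y\in\mathcal A\setminus\{\iota\}),\qquad\Delta_y=K^{h(y)}\ \ (y\notin\mathcal A).$$
Let $i<j$, let $y$ put $i$ before $j$, and write $y'=\sigma_{ij}y$. On $B_0$, and on $B_z$ provided $y'\ne z$,
$$\Delta_y\le5K^{h(y)}<\eta K^{h(y')}\le\Delta_{y'}. \tag{5}$$

On $B_0$, the distribution is therefore order preserving along every increasing graph, and its unique mode is $\iota$. On $B_z$, only $\Delta_z$ is negative, so the unique mode is $z$. Take an increasing $G\in\mathcal G$ for which $z$ is initial. For an arc $(i,j)$ of $G$, the prefix $y'$ puts $j$ before $i$, so $y'\neq z$. By (5), the distribution is order preserving along $G$.

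Second, suppose $d<n-1$. Let $m=n-1$, $\theta_1=0$, $\theta_{i+1}=K^i\delta_i$, and $\Delta_y=\langle\boldsymbol\theta,\mathbf a_y\rangle$. On every box the $\theta_i$ are distinct. By (2), the distribution is order preserving on all pairs with $\theta_i<\theta_j$. This transitive tournament contains a member of $\mathcal G$. By Proposition 4 the mode is unique, and it begins with object 1 on $B_0$ and with object $i+1$ on $B_i$.

A common minimizing sequence rules out calibration immediately. For consistency, note that $\mathcal P(\mathcal G)$ is open in the simplex. Hence $\mathbf q=(1-t)\mathbf p+t\mathbf p'$ belongs to it for small $t>0$. The common sequence shows that $Q^*(\mathbf q)=(1-t)Q^*(\mathbf p)+tQ^*(\mathbf p')$. If $\phi$ were consistent, $Q(\mathbf q,\cdot)$ would have a minimizer. That point would minimize both $Q(\mathbf p,\cdot)$ and $Q(\mathbf p',\cdot)$, and it cannot be decoded correctly for both. $\square$

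### 4.2 A consistent surrogate loss function

Our loss has two groups of outputs. The first, $\mathbf u\in E$, finds the order of the expected Borda scores. The second, $\mathbf v\in\mathbb R^{A-1}$, compares the probabilities of the prefixes that this order leaves possible. Estimating one statistic given another is the idea of conditional elicitation [7]. Here both steps must be done by one jointly convex loss, and the second must not disturb the order found by the first, however small the score gaps are.

For $\mathbf u\in E$, let $\mathcal A(\mathbf u)$ be the set of prefixes that are initial for some $G\in\mathcal G$ whose arcs $(i,j)$ all satisfy $u_i>u_j$. Renaming the objects in decreasing order of $\mathbf u$ shows that $|\mathcal A(\mathbf u)|\le A$, with equality if $\mathbf u$ has no ties. The set depends only on the weak order of the coordinates of $\mathbf u$. By Proposition 4, $\mathcal A(\mathbf b(\mathbf p))$ contains every mode of any $\mathbf p\in\mathcal P(\mathcal G)$.

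Let $\partial_{ij}$ denote the derivative in the direction $\mathbf e_i-\mathbf e_j$.

**Proposition 8.** *There are $C^\infty$ functions $\chi_y:E\to[0,\infty)$, bounded together with each of their derivatives, such that (i) $\chi_y(\mathbf u)>0$ exactly when $y\in\mathcal A(\mathbf u)$, and (ii) $\partial_{ij}\chi_y(\mathbf u)=0$ whenever $u_i=u_j$.*

*Proof.* Let $\omega(s)=e^{-1/s}$ for $s>0$, and $\omega(s)=0$ otherwise. For a weak order $F$ on the objects, let $\mathcal A(F)$ be the corresponding value of $\mathcal A(\mathbf u)$. Define
$$\beta_F(\mathbf u)=\prod_{i\succ_Fj}\omega(u_i-u_j),\qquad\chi_y=\sum_{F:\ y\in\mathcal A(F)}\beta_F .$$
We have $\beta_F(\mathbf u)>0$ exactly when the weak order of $\mathbf u$ refines $F$. In that case $\mathcal A(F)\subset\mathcal A(\mathbf u)$. This proves one direction of (i). Taking $F$ to be the weak order of $\mathbf u$ proves the other.

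If $i$ and $j$ are tied in $F$, then $\beta_F$ is symmetric in $u_i$ and $u_j$. Otherwise it has a factor that vanishes, with all its derivatives, at $u_i=u_j$. In both cases $\partial_{ij}\beta_F=0$ there, which gives (ii). $\square$

Choose vectors $\mathbf w_y\in\mathbb R^{A-1}$ such that any $A$ of them are affinely independent, for example distinct points on the moment curve. Let $\kappa:\mathbb R^{A-1}\to\mathbb R^{A-1}$ be smooth and compactly supported, with $\kappa(\mathbf v)=\mathbf v$ for $|\mathbf v|\le1$. We define
$$\mathbf c_y(\mathbf u)=\chi_y(\mathbf u)\sum_z\chi_z(\mathbf u)(\mathbf w_y-\mathbf w_z),$$
$$\phi((\mathbf u,\mathbf v),y)=1+\tfrac12|\mathbf u-\mathbf a_y|^2+\tfrac12|\mathbf v|^2-\epsilon\,\langle\kappa(\mathbf v),\mathbf c_y(\mathbf u)\rangle. \tag{6}$$
If $A=1$, there is no $\mathbf v$, and (6) is least squares on the Borda vectors.

**Theorem 9.** *For small enough $\epsilon>0$, the loss (6) is nonnegative, $C^\infty$, strongly convex, and consistent on $\mathcal P(\mathcal G)$.*

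*Proof.* The function $\langle\kappa,\mathbf c_y\rangle$ and its first two derivatives are bounded. So for small $\epsilon$ we have $\phi\ge0$ and $\nabla^2\phi\succeq\frac12\mathrm{Id}$. All further restrictions on $\epsilon$ will be independent of $\mathbf p$.

Let $\Gamma(\mathbf p)=(\mathbf u,\mathbf v)$ be the unique minimizer. Stationarity in $\mathbf v$ gives $\mathbf v=\epsilon\,D\kappa(\mathbf v)^T\sum_y p_y\mathbf c_y(\mathbf u)$. For small $\epsilon$ this forces $|\mathbf v|<1$, and so
$$\mathbf v=\epsilon\sum_y p_y\mathbf c_y(\mathbf u). \tag{7}$$

First, we show that $\mathbf u$ has the same weak order as $\mathbf b=\mathbf b(\mathbf p)$. By Proposition 8, $\partial_{ij}\mathbf c_y$ is Lipschitz and vanishes where $u_i=u_j$. Hence $|\partial_{ij}\mathbf c_y(\mathbf u)|\le L|u_i-u_j|$ for a constant $L$. If $\epsilon L\le\frac12$, stationarity in $\mathbf u$ gives
$$|(u_i-u_j)-(b_i-b_j)|=\epsilon\Big|\sum_y p_y\langle\mathbf v,\partial_{ij}\mathbf c_y(\mathbf u)\rangle\Big|\le\tfrac12|u_i-u_j| .$$
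So $u_i-u_j$ and $b_i-b_j$ are both positive, both negative, or both zero. For $\mathbf p\in\mathcal P(\mathcal G)$, every mode therefore lies in $\mathcal A(\mathbf u)$.

Second, we recover the modes. Rearranging (7) gives
$$\mathbf v=\epsilon\sum_y\lambda_y\mathbf w_y,\qquad\lambda_y=\chi_y(\mathbf u)\sum_z\chi_z(\mathbf u)(p_y-p_z).$$
The $\lambda_y$ sum to zero and vanish outside $\mathcal A(\mathbf u)$, which has at most $A$ elements. By affine independence, they are determined by $(\mathbf u,\mathbf v)$. For $y\in\mathcal A(\mathbf u)$,
$$\frac{\lambda_y}{\chi_y(\mathbf u)}=p_y\sum_z\chi_z(\mathbf u)-\sum_z\chi_z(\mathbf u)p_z \tag{8}$$
is a strictly increasing function of $p_y$, the same for all $y$. The decoder solves for $\boldsymbol\lambda$ and returns a maximizer of the left side of (8) over $\mathcal A(\mathbf u)$. It returns $\iota$ if there is no solution or if $\mathcal A(\mathbf u)$ is empty. At $\Gamma(\mathbf p)$ with $\mathbf p\in\mathcal P(\mathcal G)$, it returns a mode. $\square$

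The loss (6) has dimension $(n-1)+(A-1)$. Together with Theorem 7, this proves our main theorem.

**Theorem 10.** *For every $1\le k\le n-1$ and every hypothesis $\mathcal G$,*
$$\max\{A(\mathcal G),n\}-1\ \le\ d(\mathcal G)\ \le\ A(\mathcal G)+n-2 .$$

We now discuss near-minimizers. Where $\mathbf u$ has no ties, $\boldsymbol\lambda$ exists for every $\mathbf v$ and the ratios $\lambda_y/\chi_y$ are continuous. So the decoder is calibrated at every $\mathbf p\in\mathcal P(\mathcal G)$ with distinct expected Borda scores. We do not claim that a fixed decoder is calibrated at ties. However, ties cause no difficulty for learning if the decoder uses a shrinking tolerance.

**Proposition 11.** *For the loss (6) there are decoders $\mathrm{pred}_s$, $s>0$, with the following property. Suppose the conditional distribution lies in $\mathcal P(\mathcal G)$ for almost every $\mathbf x$. If $s_\nu\to0$ and the measurable functions $\mathbf g_\nu(\mathbf x)$ have excess surrogate risk $o(s_\nu^2)$, then the top-k risk of $\mathrm{pred}_{s_\nu}\circ\mathbf g_\nu$ tends to the Bayes risk.*

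*Proof.* Let $S_{F,y}$ be the set of points $\Gamma(\mathbf p)$ such that $\mathbf p\in\mathcal P(\mathcal G)$, $\mathbf b(\mathbf p)$ has weak order $F$, and $y$ is a mode. Among the pairs $(F,y)$ with $\operatorname{dist}(\mathbf g,S_{F,y})<s$, take the first, in a fixed enumeration, for which $F$ has the fewest classes. Let $\mathrm{pred}_s(\mathbf g)=y$, or $\iota$ if there is no such pair.

Fix $\mathbf p\in\mathcal P(\mathcal G)$. We claim that for all small $s$, every $\mathbf g$ with $|\mathbf g-\Gamma(\mathbf p)|<s$ is decoded to a mode. Otherwise there are $\mathbf p^\nu\in\mathcal P(\mathcal G)$ with $\Gamma(\mathbf p^\nu)\to\Gamma(\mathbf p)$ that share a mode $y$ which is not a mode of $\mathbf p$, and whose weak orders have no more classes than that of $\mathbf p$. For large $\nu$ these weak orders refine that of $\mathbf p$, so they equal it. The ratios (8) for $\mathbf p^\nu$ then converge to those for $\mathbf p$. Hence $y$ is a mode of $\mathbf p$, a contradiction.

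By strong convexity, the excess surrogate risk is at least $\frac14\mathbb E|\mathbf g_\nu-\Gamma|^2$. So every subsequence has a further subsequence along which $|\mathbf g_\nu-\Gamma|/s_\nu\to0$ almost surely. The claim and dominated convergence finish the proof. $\square$

The common minimizing sequence in Theorem 7 also defeats decoders that vary with $\nu$. The bounds of Theorem 10 therefore hold for this form of statistical consistency as well.

### 4.3 Dimension with respect to k and r

It remains to count candidates.

**Proposition 12.** *For all $k$, $d(\mathcal S_0)=n-1$. If $k\ge2$, then $d(\mathcal S_1)\ge2n-3$, which exceeds $n$ for $n\ge4$.*

*Proof.* In an increasing graph of $\mathcal S_0$, the path must be $1\to\dots\to k$, so $A=1$. For $\mathcal S_1$, isolate any object $x\ne1$ and join the others by an increasing path. This graph has initial prefixes beginning with $(x,1)$ and with $(1,x)$. Hence $A\ge2n-2$. $\square$

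So the theorem of [15] uses the optimal dimension, apart from a common shift of the scores. For $k\geq 2$ and $n\ge4$, no convex loss on $n$ scores can tolerate a failing pair. The next two propositions give the actual cost.

**Proposition 13.** *Let $k=n-1$. Then $A(\mathcal S_r)$ is the number of permutations of $n$ objects with no decreasing subsequence of length $r+2$. Consequently:*

*(i) $C_n-1\le d(\mathcal S_1)\le C_n+n-2$, where $C_n=\frac1{n+1}\binom{2n}n$.*

*(ii) For fixed $r\ge1$, $d(\mathcal S_r)\sim c_r\,(r+1)^{2n}\,n^{-r(r+2)/2}$ for some $c_r>0$.*

*(iii) For fixed $t$ and $r=\lfloor2\sqrt n+tn^{1/6}\rfloor$, $d(\mathcal S_r)/n!\to F_2(t)$, where $F_2$ is the Tracy–Widom distribution function.*

*Proof.* Prefixes are now permutations. The graphs in $\mathcal S_r$ are the partitions of the objects into at most $r+1$ directed paths. A permutation is therefore a candidate exactly when it is a union of at most $r+1$ increasing subsequences. By Dilworth's theorem [5], this holds exactly when it has no decreasing subsequence of length $r+2$.

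The rest follows from Theorem 10 and three known results on the number $u_\ell(n)$ of permutations whose decreasing subsequences have length at most $\ell$:

- $u_2(n)=C_n$ (see [13]).
- For fixed $\ell$, $u_\ell(n)$ is asymptotic to a positive constant times $\ell^{2n}n^{-(\ell^2-1)/2}$ [11].
- $u_\ell(n)/n!\to F_2(t)$ when $(\ell-2\sqrt n)/n^{1/6}\to t$ [2]. $\square$

To appreciate (i), note that the modes of a distribution in $\mathcal P(\mathcal S_1)$ are interleavings of two fixed paths. So at most $\binom n{\lfloor n/2\rfloor}<2^n$ permutations can tie. The dimension, of order $4^n/n^{3/2}$, is far larger than any tie in the class.

**Proposition 14.** *Fix $k\ge2$ and $r\ge1$. Let $s(k,r)$ be the number of permutations of $k$ objects with at most $r$ left-to-right minima. Then $d(\mathcal S_r)/N\to s(k,r)/k!$ as $n\to\infty$. In particular, $d(\mathcal S_1)\sim n^k/k$.*

*Proof.* Let $y$ be initial for an increasing $G\in\mathcal S_r$. At most $r+1$ objects have no incoming arc, and object 1 is among them. So is every left-to-right minimum of $y$, because a parent would be smaller and would occur earlier in $y$. Thus a candidate that does not contain 1 has at most $r$ left-to-right minima. Since $kN/n$ prefixes contain 1,
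$$A\le\tbinom{n-1}k\,s(k,r)+kN/n .$$

Conversely, let $y$ avoid $1,\dots,k$ and have at most $r$ left-to-right minima. Start with the path $1\to\dots\to k$. Attach each entry of $y$ that is not a left-to-right minimum to the last such minimum before it. Attach all remaining objects to $k$. Now delete the arcs into the left-to-right minima of $y$. The result is an increasing graph in $\mathcal S_r$ for which $y$ is initial. Hence $A\ge\binom{n-k}k\,s(k,r)$.

Theorem 10 gives the limit, because $n/N\to0$. Finally, $s(k,1)=(k-1)!$. $\square$

The large cost arises because the $n-1$ pairs have no redundancy. For comparison, an increasing graph in $\mathcal T_1$ lacks at most one of the arcs $(i,j)$ with $i<j$. The candidates are therefore $\iota$ and $\sigma_{t,t+1}\iota$ for $1\le t\le k$, and
$$n-1\le d(\mathcal T_1)\le n+k-1. \tag{9}$$

### 4.4 Analytic surrogate loss functions

The function $\omega$ used in (6) is not analytic. We show that this cannot be avoided, at least for losses with nondegenerate minima.

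Call a convex surrogate on $\mathbb R^d$ *regular analytic* if each $\phi(\cdot,y)$ is real analytic and, for every strictly positive $\mathbf p$, $Q(\mathbf p,\cdot)$ has a minimizer with positive definite Hessian. Least squares is an example. So are the likelihood loss of [14] and its top-k version in [15], when the scores are normalized to sum to zero.

**Theorem 15.** *For every $r\ge1$, the smallest dimension of a regular analytic surrogate consistent on $\mathcal P(\mathcal T_r)$ is $N-1$. The same holds for $\mathcal P(\mathcal S_r)$.*

*Proof.* Least squares on the vertices of a simplex in $\mathbb R^{N-1}$ recovers $\mathbf p$, which gives the upper bound. For the lower bound, it suffices to treat the smallest class, $\mathcal P(\mathcal T_1)$.

We work with unnormalized positive vectors $\mathbf p$, since scaling changes neither minimizers nor modes. The minimizer $\mathbf g(\mathbf p)$ is unique, and is analytic in $\mathbf p$ by the implicit function theorem. Let $M(\mathbf p)$ be the $d\times N$ matrix with columns $\nabla\phi(\mathbf g(\mathbf p),y)$. Let $\rho\le d$ be its largest rank. Every positive $\mathbf q\in\ker M(\mathbf p)$ has $\mathbf g(\mathbf q)=\mathbf g(\mathbf p)$, and hence $M(\mathbf q)=M(\mathbf p)$.

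Call two distinct prefixes *neighbors* if both are initial for the same $G\in\mathcal T_1$. Permutations that differ by an exchange of adjacent positions have equal or neighboring prefixes. So the neighbor relation connects $Y_k$.

First, we prove the following claim. *If $y,z$ are neighbors, $M(\mathbf p)$ has rank $\rho$, and $p_y\ne p_z$, then no positive $\mathbf q\in\ker M(\mathbf p)$ has $q_y=q_z$.*

Suppose such a $\mathbf q$ exists, and let $\ell$ be the row vector $\mathbf e_y-\mathbf e_z$. Since $M(\mathbf q)\mathbf p=0$ and $\ell\mathbf p\ne0$, appending $\ell$ to $M(\mathbf q)$ gives a matrix of rank $\rho+1$. A minor witnessing this rank is an analytic function on the convex set $W=\{\mathbf q'>0:q'_y=q'_z\}$. It is nonzero at $\mathbf q$, so it is nonzero on a dense subset of $W$.

Let $G\in\mathcal T_1$ be a graph for which $y$ and $z$ are initial. Let $U\subset W$ consist of the vectors that are order preserving along $G$ and have exactly $y$ and $z$ as modes. This set is open in $W$. To see that it is nonempty, take any positive vector that is order preserving along $G$, which exists by (2). Raise its $y$ and $z$ coordinates to a common large value. Initial prefixes never occur on the smaller side of (1), so the result lies in $U$.

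Choose $\mathbf q'\in U$ at which the minor is nonzero. As $M(\mathbf q')$ has rank at most $\rho$, there is $\mathbf w\in\ker M(\mathbf q')$ with $w_y\ne w_z$. For small $t>0$, the vectors $\mathbf q'\pm t\mathbf w$ are positive and order preserving along $G$. They have the same minimizer but different unique modes. This contradicts consistency and proves the claim.

Second, suppose $\rho\le N-2$. By analyticity, the vectors with rank $\rho$ and distinct coordinates are dense. Choose a sequence of them with $\mathbf p^\nu\to(1,\dots,1)$. Each kernel has dimension at least 2, so it contains a vector $\mathbf w^\nu$ with $\sum_y w^\nu_y=0$ and $\|\mathbf w^\nu\|_\infty=1$. For large $\nu$, the vector $\mathbf p^\nu+t\mathbf w^\nu$ is positive for all $|t|\le\frac12$. By the claim, all neighbors $y,z$ satisfy
$$\tfrac12|w_y^\nu-w_z^\nu|<|p_y^\nu-p_z^\nu|\to0 .$$
By connectedness, any limit point of $\mathbf w^\nu$ is a constant vector. It also has sum zero and norm one, which is impossible. Hence $d\ge\rho\ge N-1$. $\square$

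Compared with (9), this shows that for full rankings the same hypothesis can require linear dimension for smooth convex losses and factorial dimension for regular analytic ones.

## 5 An example

Table 1 evaluates Theorems 10 and 15 for full rankings of ten objects. The last row is the known bound for the 0-1 loss [12].

**Table 1: Smallest dimension of a consistent surrogate for $n=10$, $k=9$**

| Pairs assumed order preserving | $A$ | Convex | Regular analytic |
|---|---|---|---|
| All 9 pairs of [15] ($\mathcal S_0$) | 1 | 9 | 9 |
| 44 of the 45 pairs of a linear order ($\mathcal T_1$) | 10 | 9 to 18 | 3,628,799 |
| 8 of the 9 pairs ($\mathcal S_1$) | 16,796 | 16,795 to 16,804 | 3,628,799 |
| 7 of the 9 pairs ($\mathcal S_2$) | 586,590 | 586,589 to 586,598 | 3,628,799 |
| None | 3,628,800 | 3,628,799 | 3,628,799 |

Losing one of the nine pairs multiplies the dimension by more than a thousand. The other eight pairs still save a factor of more than two hundred for a smooth convex loss, but they save nothing for a regular analytic one.

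## 6 Conclusion

We have determined, up to an additive $n-1$, the dimension that convex top-k consistency requires under any order preservation hypothesis. For $k\ge2$ and $n\ge4$, the hypothesis of [15] cannot spare an unspecified pair if the loss is convex and has one score per object. For full rankings, the cost of missing pairs is counted by pattern-avoiding permutations.

Three questions remain open.

1. Our lower bounds concern exact consistency and use nearly uniform distributions. The dimension needed for a prescribed excess risk is not determined here.
2. We do not know the dimension needed for calibration with one fixed decoder when expected Borda scores can tie.
3. The additive gap of at most $n-1$ in Theorem 10 remains to be closed.
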